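# A short proof of the existence of minimizers for almost convex integrals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of a theorem of Carlota and Chá on nonconvex autonomous Lagrange problems. The lagrangian is bounded from below, may take the value $\infty$, and is Borel together with its bipolar. We show that if it is almost convex along a minimizer of the convexified problem, then the original problem has a minimizer, with the same minimum value. The proof does not use Liapunov's convexity theorem. It also needs neither the extra hypothesis of Carlota and Chá nor any lower semicontinuity assumption.

**Keywords:** calculus of variations, almost convex integrals, DuBois-Reymond condition.

**2020 Mathematics Subject Classification:** 49J05.

## 1 Introduction

Given $L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$, we wish to minimize

$$I(x):=\int_a^b L(x(t),x'(t))\,dt$$

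over the class of absolutely continuous (AC) functions

$$\mathcal X^n_{A,B}:=\{x\in W^{1,1}([a,b],\mathbb R^n):\ x(a)=A,\ x(b)=B\}.$$

Let $L^{**}(s,\cdot)$ be the bipolar of $L(s,\cdot)$, and let $I_c$ be the integral obtained from $I$ on replacing $L$ by $L^{**}$. Minimizers of $I$ on $\mathcal X^n_{A,B}$ are called *true minimizers*, and those of $I_c$ *relaxed minimizers*. Throughout the paper we assume:

**(H)** $L$ is bounded from below, and both $L$ and $L^{**}$ are Borel.

Suppose that $L(s,\cdot)$ is almost convex (Definition 2.1) and lower semicontinuous (lsc) for all $s$ in a closed set $S$, and that some relaxed minimizer $y_c$ takes its values in $S$. A true minimizer is known to exist under either of two further assumptions.

The first, due to (Carlota and Ornelas, 2007), is that $L(\cdot,0)$ be lsc on $S$. As recounted in (Carlota and Chá), the proof goes through an auxiliary variational problem for reparametrizations.

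The second is the extra hypothesis (EH) of (Carlota and Chá, Theorem 3.1). Almost convexity represents $y_c'(t)$ as a mixture of a slower velocity $\lambda(t)y_c'(t)$ and a faster one $\Lambda(t)y_c'(t)$. Put $E_0:=\{t:\lambda(t)=0\}$. Then (EH) asks that either $E_0$ be null, or $\overline{E_0}\setminus E_0$ be null and $L(y_c(\cdot),0)$ attain its minimum at some time $t_m$. The proof extends the construction of (Cellina and Ornelas, 2003). It applies Liapunov's theorem on countably many pieces of each component of the complement of $\overline{E_0}$, builds a reparametrization on each side of $t_m$, and stops at $y_c(t_m)$ for the time left over.

We keep from these papers the idea of running along $y_c$ at the relative speeds $\lambda$ and $\Lambda$, possibly with one stop. The simplification comes from using the minimality of $y_c$ *before* choosing the speeds. Minimality forces a unit of extra time to cost the same amount $c$ almost everywhere on the set where $L^{**}<L$ along $y_c$. Hence only the total time has to be adjusted, and the cost then takes care of itself. If $E_0$ is null, the intermediate value theorem adjusts the time. Otherwise we can stop at almost any point of $E_0$, because resting there costs exactly $c$ per unit time. In particular, neither of the two further assumptions is needed.

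The existence of $c$ is a case of the DuBois-Reymond condition, whose nonsmooth forms are studied in (Ambrosio, Ascenzi and Buttazzo, 1989), (Dal Maso and Frankowska, 2003) and (Carlota and Ornelas, 2011). We prove the case we need by the two-set variation found in (Dal Maso and Frankowska, 2003, Lemma 2.6). In scalar nonconvex problems with a monotonicity constraint, this condition appears together with existence criteria in (Marcelli, 2008).

## 2 Almost convex functions

**Definition 2.1.** (Carlota and Ornelas, 2007.) A function $F:\mathbb R^n\to(-\infty,\infty]$ is *almost convex* if, whenever $F^{**}(\xi)<F(\xi)$, there are $\lambda\in[0,1]$, $\Lambda\in[1,\infty)$ and $\alpha\in[0,1]$ with

$$F^{**}(\xi)=(1-\alpha)F(\lambda\xi)+\alpha F(\Lambda\xi),\qquad \xi=(1-\alpha)\lambda\xi+\alpha\Lambda\xi. \tag{2.1}$$

Here $0\cdot\infty:=0$.

We write $|E|$ for the Lebesgue measure of $E$ and $\chi_E$ for its characteristic function. The derivative of an AC function is set equal to $0$ where it does not exist, so it is an everywhere defined Borel function.

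As in the earlier work, $\lambda$ and $\Lambda$ must be chosen measurably; compare (Carlota and Chá, Proposition 2.1). For this we use the Aumann–von Neumann selection theorem (Castaing and Valadier, 1977, Theorem III.22) in the following form. *If $N\subset\mathbb R$ and $G\subset N\times\mathbb R^m$ are Borel and $G$ projects onto $N$, then $G$ contains the graph of a Lebesgue measurable map $N\to\mathbb R^m$.*

**Proposition 2.1.** *Assume (H). Let $y_c\in\mathcal X^n_{A,B}$ be such that $L(y_c(t),\cdot)$ is almost convex for every $t$, and put*

$$f(t):=L^{**}(y_c(t),y_c'(t)),\qquad N:=\{t\in[a,b]: f(t)<L(y_c(t),y_c'(t))\}.$$

*Then there are measurable $\lambda,\Lambda,h:[a,b]\to\mathbb R$, with $0\le\lambda<1<\Lambda$ on $N$ and $\lambda=\Lambda=1$ outside $N$, such that for every $t$*

$$L(y_c(t),r\,y_c'(t))=r f(t)+(1-r)h(t)\qquad\text{for } r\in\{\lambda(t),\Lambda(t)\}. \tag{2.2}$$

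*Proof.* Outside $N$ take $\lambda=\Lambda=1$ and $h=0$.

For $t\in N$, apply (2.1) to $F=L(y_c(t),\cdot)$ and $\xi=y_c'(t)$. If $\xi$ were $0$, then (2.1) would give $F^{**}(\xi)=F(\xi)$. So $\xi\ne0$, and therefore $(1-\alpha)(1-\lambda)=\alpha(\Lambda-1)$. If this common value were $0$, then (2.1) would again give $F^{**}(\xi)=F(\xi)$. Hence $0<\alpha<1$ and $\lambda<1<\Lambda$. Since $f(t)$ is finite, so are $F(\lambda\xi)$ and $F(\Lambda\xi)$, and (2.1) says that the points

$$(\lambda,F(\lambda\xi)),\qquad (1,f(t)),\qquad (\Lambda,F(\Lambda\xi))$$

lie on a line. This is (2.2), with $h$ the height of that line at $r=0$.

The set of all $(t,\lambda,\Lambda,h)\in N\times[0,1)\times(1,\infty)\times\mathbb R$ satisfying the two equations (2.2) thus projects onto $N$. It is Borel by (H), so the selection theorem applies. $\square$

## 3 Main result

**Theorem 3.1.** *Assume (H), and let $y_c$ be a relaxed minimizer such that $L(y_c(t),\cdot)$ is almost convex for every $t\in[a,b]$. Then a true minimizer exists, and*

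$$\min_{\mathcal X^n_{A,B}} I=\min_{\mathcal X^n_{A,B}} I_c .$$

*Proof.* Since $I\ge I_c$, it suffices to find $y\in\mathcal X^n_{A,B}$ with $I(y)=I_c(y_c)$. Take $f,N,\lambda,\Lambda,h$ from Proposition 2.1. If $I_c(y_c)=\infty$ or $|N|=0$, then $y=y_c$ will do. So assume that $f$ is integrable and $|N|>0$.

**(a) Changes of time.** We first recall the standard reparametrization formula. Let $t_0\in[a,b]$, and let $u:[a,b]\to(0,\infty)$ be bounded and measurable, with

$$d:=\int_a^b(1-u)\,dt\ \ge 0 .$$

Following $y_c$ with velocity $y_c'/u$, and resting at $y_c(t_0)$ for a time $d$, gives a function $y\in\mathcal X^n_{A,B}$ such that, for $\Phi=L$ and for $\Phi=L^{**}$,

$$\int_a^b\Phi(y,y')\,dt=\int_a^b u\,\Phi(y_c,y_c'/u)\,dt+d\,\Phi(y_c(t_0),0). \tag{3.1}$$

To verify this, we may take $u$ Borel. The map $\sigma(t):=a+\int_a^t u$ is an increasing Lipschitz homeomorphism of $[a,b]$ onto $[a,b-d]$. Put $z:=y_c\circ\sigma^{-1}$ and $w:=(y_c'/u)\circ\sigma^{-1}$. The substitution $s=\sigma(t)$ shows that $w$ is integrable and that $\int_a^{\sigma(t)}w=\int_a^t y_c'=z(\sigma(t))-A$. So $z$ is AC, with $z'=w$ a.e. The same substitution gives $\int_a^{b-d}\Phi(z,z')=\int_a^b u\,\Phi(y_c,y_c'/u)$. Inserting into $z$ a constant piece of length $d$ at time $\sigma(t_0)$ yields $y$ and (3.1).

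**(b) The function $h$ is a.e. constant on $N$.** As $L^{**}(s,\cdot)$ is convex and lies below $L(s,\cdot)$, (2.2) implies

$$L^{**}(y_c,r\,y_c')\le rf+(1-r)h\qquad\text{for }\lambda\le r\le\Lambda. \tag{3.2}$$

Suppose that $h$ is not a.e. constant on $N$. Then for some $\gamma\in\mathbb R$ the sets $P:=N\cap\{h<\gamma\}$ and $Q:=N\cap\{h>\gamma\}$ both have positive measure. We spend more time on $P$ and less on $Q$, by setting

$$u:=1+p\,(1-\lambda)\chi_P-q\,(1-1/\Lambda)\chi_Q .$$

The integrals $\int_P(1-\lambda)$ and $\int_Q(1-1/\Lambda)$ are positive and finite, so we can choose $p,q\in(0,1]$ with $d=0$. We have $1/\Lambda\le u\le2-\lambda$ and $\lambda(2-\lambda)\le1$, whence $\lambda\le1/u\le\Lambda$. By (3.2) with $r=1/u$,

$$u\,L^{**}(y_c,y_c'/u)\ \le\ f+(u-1)h\ \le\ f+(u-1)\gamma ,$$

and the second inequality is strict on $P\cup Q$. The right-hand side is integrable, with integral $I_c(y_c)$. So (3.1) gives $I_c(y)<I_c(y_c)$, contradicting the minimality of $y_c$.

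Thus there is $c\in\mathbb R$ such that $h=c$ a.e. on $N$.

**(c) Choice of the speeds.** Let $u$ and $t_0$ be as in (a), with $1/u\in\{\lambda,\Lambda\}$ a.e. Then $u=1$ a.e. outside $N$, so (2.2) and (b) give $u\,L(y_c,y_c'/u)=f+(u-1)c$ a.e. on $[a,b]$. By (3.1),

$$I(y)=I_c(y_c)+d\,\big[L(y_c(t_0),0)-c\big]. \tag{3.3}$$

It remains to make one of the two factors of the last term vanish. Let $E_0:=\{t:\lambda(t)=0\}\subset N$.

If $|E_0|>0$, take $u:=1/\Lambda\le 1$ and any $t_0\in E_0$ with $h(t_0)=c$. Then (2.2) with $r=0$ reads $L(y_c(t_0),0)=c$, as required.

If $|E_0|=0$, define, for integers $k\ge1$ and for $\theta\in[a,b]$,

$$u_{k,\theta}(t):=\begin{cases}1/\lambda(t)&\text{if } t\le\theta\text{ and }\lambda(t)\ge1/k,\\[2pt] 1/\Lambda(t)&\text{otherwise,}\end{cases}$$

so that $0<u_{k,\theta}\le k$. As $k\to\infty$, the functions $u_{k,b}$ increase a.e. to $1/\lambda$. The integral of $1/\lambda$, possibly infinite, exceeds $b-a$ because $|N|>0$. Fix $k$ with $\int_a^b u_{k,b}>b-a$. The map $\theta\mapsto\int_a^b u_{k,\theta}$ is continuous, and its value at $\theta=a$ is $\int_a^b1/\Lambda\le b-a$. So it equals $b-a$ at some $\theta$, and $u:=u_{k,\theta}$ has $d=0$.

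In both cases (3.3) gives $I(y)=I_c(y_c)$. $\square$

In the setting of the earlier papers we obtain the following statement.

**Corollary 3.2.** *Assume (H). Let $S\subset\mathbb R^n$ be closed, let $L(s,\cdot)$ be almost convex and lsc for every $s\in S$, and suppose that some relaxed minimizer takes its values in $S$. Then a true minimizer exists, and $\min I=\min I_c$ on $\mathcal X^n_{A,B}$.*

*Proof.* Apply Theorem 3.1 to that relaxed minimizer. $\square$

This is (Carlota and Chá, Theorem 3.1) with the conditions on $E_0$ and $t_m$ deleted. It also contains the result of (Carlota and Ornelas, 2007) recalled in the Introduction.

**Remark 3.1.** Formula (3.3) explains why the existence of $t_m$ need not be assumed. Suppose that $I_c(y_c)<\infty$ and $|E_0|>0$, and take $u=1/\Lambda$, so that $d>0$. Since $I(y)\ge I_c(y_c)$ for every choice of $t_0$, we get $L(y_c(t_0),0)\ge c$ for all $t_0\in[a,b]$. Equality holds a.e. on $E_0$. Hence $L(y_c(\cdot),0)$ attains its minimum at almost every point of $E_0$.

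## Conclusion

Under (H), almost convexity along one relaxed minimizer is enough for a true minimizer to exist. After the usual measurable choice of speeds and change of time, the proof consists of one comparison, in part (b), followed by either one stop or one use of the intermediate value theorem. Liapunov's theorem, the countable decompositions and the separate constructions on the two sides of $t_m$ are no longer needed.
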